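\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Nearly Optimal Bounds on the Number of Nodes\\ That Make Two Sets Linearly Separable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Suppose that two finite classes in $\R^n$ are split into $L_1$ and $L_2$ parts, such that parts of different classes have disjoint convex hulls. \citet{troost} showed that $L_1L_2+L_1$ nodes in two hidden layers make the classes linearly separable. We show that far fewer nodes suffice when they are spread over more layers. For $L_1=L_2=L$ and $3\le n\le L^2$ we lower the bound from $L^2+L$ to $O(L\sqrt n\log^2L)$, for all the usual activation functions. We also prove that $L\sqrt n/2-1$ nodes are necessary at any depth. The logarithms disappear if the hulls within one class are disjoint and skip connections are allowed. Extra layers cannot be avoided: with two hidden ReLU layers, $(1-o(1))L^2$ nodes are necessary already in dimension $50$. A third hidden layer gives a polynomial saving in every fixed dimension.

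\medskip
\noindent\textbf{Keywords:} Neural networks, linear separability, disjoint convex hull decomposition, depth, lower bounds.

\section{Introduction}\label{sec:intro}

A feedforward network solves a classification problem when its hidden layers make the classes linearly separable. One would like to bound the number of nodes this takes by the geometry of the classes, independently of the number of samples and of the distance between them. A natural measure of that geometry is the number of convex pieces into which the classes have to be cut.

\citet{an} used disjoint convex hull decompositions, with $L_1$ and $L_2$ parts, to construct rectified linear (ReLU) networks with hidden layers of $L_1L_2$ and $L_1$ nodes. \citet{troost} obtained the same bound for increasing activation functions with a left asymptote, and asked what happens with more layers. Later constructions also spend a node on every separating hyperplane. This is so for the polytope covers of \citet{lee} and for the convex covers in Theorem~2.1 of \citet{liu}. The bounds of \citet{dirksen22,dirksen24} and \citet{ghosal} involve distances and covering numbers. Memorization results such as those of \citet{huang} and \citet{yun} use $O(\sqrt N)$ nodes for $N$ points, which is better when the parts are very small but grows with the sample. To our knowledge, no bound of smaller order than $L_1L_2$ was known for general decompositions with parts of unrestricted size.

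We prove such a bound and show that it is close to optimal. The table gives our results for $L_1=L_2=L$ and $3\le n\le L^2$. Only the entry $L^2+L$ was known.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Hidden layers & Sufficient & Necessary\\
\hline
$2$ (ReLU, $n\ge50$) & $L^2+L$ & $L^2-O(L^{7/4})$\\
$3$ (ReLU) & $O_n(L^{2-1/(n+2)}\log L)$ & $L\sqrt n/2-1$\\
$12r$ & $O(rL^{1+1/r}\sqrt n\log L)$ & $L\sqrt n/2-1$\\
$O(\log L)$ & $O(L\sqrt n\log^2L)$ & $L\sqrt n/2-1$\\
any (skip connections, disjoint hulls) & $O(L\sqrt n)$ & $L\sqrt n/2-1$\\
\hline
\end{tabular}
\end{center}

Our networks store the $L_1L_2$ hyperplanes in their weights and let the input select the few that are evaluated. Several ingredients have earlier sources. Eliminating candidates by pairwise classifiers is the idea behind the decision graphs of \citet{platt}. Comparisons in rounds go back to \citet{valiant}, and \citet{pippenger} organized them with expanding graphs. \citet{srv} used tournaments in ReLU networks to approximate the maximum. Letting one layer select a block of weights of the next is the source of the square root in the memorization results above. What has to be added here is a way to share nodes among hyperplanes when the comparisons are not transitive and parts of the same class cannot be compared at all.

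Section~\ref{sec:def} fixes the definitions and recalls the earlier bound. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:cor} draws its consequences and treats skip connections and three hidden layers. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:disc} lists what remains open.

\section{Separating with two hidden layers}\label{sec:def}

Definition~\ref{def:type} and Theorem~\ref{thm:old} are taken from \citet{an} and \citet{troost}. We write $C(Y)$ for the convex hull of $Y$, $[k]=\{1,\dots,k\}$, $t_+=\max(t,0)$, and $\ind{\cdot}$ for the indicator of a condition. Constants in $O(\cdot)$ are absolute unless stated otherwise, and those in $O_n(\cdot)$ depend only on $n$.

\begin{defn}\label{def:type}
Let $X_1,X_2\subset\R^n$ be finite. A \textbf{disjoint convex hull decomposition} consists of representations $X_1=\bigcup_{i=1}^{L_1}X_1^i$ and $X_2=\bigcup_{j=1}^{L_2}X_2^j$ with $C(X_1^i)\cap C(X_2^j)=\emptyset$ for all $i,j$. If one exists, we say that the pair $X_1,X_2$ has \textbf{type} $(L_1,L_2)$.
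\end{defn}

We put $X=X_1\cup X_2$ and name the classes so that $L_1\le L_2$. The condition on the hulls holds exactly when there are affine functions $\ell_{ij}$ with
\begin{equation}\label{eq:sep}
\ell_{ij}<0\ \text{ on }X_1^i,\qquad \ell_{ij}>0\ \text{ on }X_2^j .
\end{equation}
After a small perturbation the $\ell_{ij}$ are distinct and vanish nowhere on $X$. We assume this in all upper bounds.

In a \textbf{network}, each hidden node applies the activation function $f$ to an affine function of the preceding layer. The output is an affine function of the last hidden layer, and we count hidden nodes only. The network \textbf{separates} the pair if its output is negative on $X_1$ and positive on $X_2$. With \textbf{skip connections}, every node and the output may read the input and all earlier nodes. These are allowed only where we say so.

\begin{thm}[\citealp{troost}, Theorem 9]\label{thm:old}
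Let $f$ be non-constant and increasing, with a left asymptote to zero. Every pair of type $(L_1,L_2)$ is separated by a network with two hidden layers of $L_1L_2$ and $L_1$ nodes.
\end{thm}

For the ReLU one can take $\frac12-\sum_i\bigl(1-K\sum_j(\ell_{ij})_+\bigr)_+$ with $K$ large. We will work with the following activation functions.

\begin{defn}
A \textbf{rectifier} is a function with $f(t)=c_1t$ for $t\le0$ and $f(t)=c_2t$ for $t\ge0$, where $0\le c_1<c_2$. A function $f$ is \textbf{admissible} if it is a rectifier, or if it has a finite limit $c$ at $-\infty$, satisfies $\liminf_{t\to\infty}f(t)>c$, and has a finite non-zero derivative at some point.
\end{defn}

The ReLU, leaky ReLU, sigmoid, hyperbolic tangent, softplus and ELU are admissible, and so are the non-monotone SiLU and GELU. Every function in Theorem~\ref{thm:old} that has a non-zero derivative somewhere is admissible. Corollary~\ref{cor:step} shows that this last condition cannot be dropped.

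\section{A nearly linear upper bound}\label{sec:main}

Our bounds are expressed in the quantities
\begin{equation*}
d=\min(n,L_1L_2),\qquad G=\sqrt{dL_1L_2},\qquad m=\min\Bigl(L_1,\bigl\lfloor\sqrt{L_1L_2/d}\bigr\rfloor\Bigr).
\end{equation*}
They satisfy $m\ge1$ and
\begin{equation}\label{eq:m}
md\le G,\qquad \tfrac12(G+L_2)\le L_1L_2/m\le 2G+L_2 .
\end{equation}

We first remove the activation function from the problem. A \textbf{switch} is a node that computes $y\cdot\ind{z<0}$, where $y$ and $z$ are affine functions of the preceding layer. A \textbf{switch circuit} on $X$ is a network of switches in which no $z$ vanishes at any input from $X$. A switch with $y=1$ tests a sign, and a switch with $z=-1$ carries a value to the next layer.

\begin{lem}\label{lem:switch}
Let $f$ be admissible. If a switch circuit with $D$ hidden layers and $S$ switches separates $X_1$ and $X_2$, then so does a network with activation $f$, $2D$ hidden layers and at most $8S$ nodes. The same holds if both may use skip connections.
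\end{lem}
\begin{proof}
A rectifier satisfies $c_2f(t)+c_1f(-t)=(c_2^2-c_1^2)t_+$, so two of its nodes simulate a ReLU. It is therefore enough to use $4S$ nodes for functions of the second kind, which include the ReLU. Subtracting a constant, we may assume that $f(-\infty)=0$ and $f(t)\ge\kappa>0$ for large $t$. Let $f'(t_0)\ne0$ and put
\[
I(h)=\frac{f(t_0+\epsilon h)-f(t_0)}{\epsilon f'(t_0)} .
\]
Fix $B,\gamma>0$ and $0<\delta<1$. Choose $\epsilon>0$ such that $|I(h)-h|<\delta/3$ for $|h|\le B+2$. Since $I$ has a finite limit at $-\infty$, we can next choose $M>0$ such that $|I(h)-I(h')|<\delta$ for all $h,h'\le B+1-M\kappa$. Finally choose $K>0$ such that $f(Kz)\ge\kappa$ for $z\ge\gamma$ and $|Mf(Kz)|\le1$ for $z\le-\gamma$. The expression
\begin{equation}\label{eq:switch}
I\bigl(I(y)-Mf(Kz)\bigr)-I\bigl(-Mf(Kz)\bigr)
\end{equation}
uses two hidden layers of two nodes. Let $|y|\le B$. If $z\le-\gamma$, then \eqref{eq:switch} is within $\delta$ of $y$ by the choice of $\epsilon$. If $z\ge\gamma$, it is within $\delta$ of $0$ by the choice of $M$.

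As $X$ is finite, we can take $B,\gamma$ such that $|y|<B$ and $|z|>\gamma$ for all switches and all inputs from $X$. Replace each switch by \eqref{eq:switch}. The function $y\cdot\ind{z<0}$ is continuous on this open region. By induction on the layers, all values therefore converge on $X$ to those of the circuit as $\delta\to0$. For small $\delta$ the output has the correct signs.
\end{proof}

Next we consider a combinatorial problem. There are $m$ \textbf{rows} and $m$ \textbf{columns}, and the game between any row and any column has a fixed winner. A \textbf{champion} is a row that beats all columns or a column that beats all rows. Given that a champion exists, we want to find out on which side it is. The games will be scheduled with the following disperser, obtained by the standard probabilistic argument.

\begin{lem}\label{lem:hash}
Let $1\le s\le m$ and $w=\lceil s/16\rceil$. There is a family $\Phi_s$ of at most $20\ln(2m)$ maps $[m]\to[w]$ such that, for all $R,R'\subseteq[m]$ of size at least $s$, some $\phi\in\Phi_s$ satisfies $|\phi(R)\cap\phi(R')|>w/2$.
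\end{lem}
\begin{proof}
For $s\le16$ take the constant map. Otherwise $w\le s/8$. It suffices to treat sets of size exactly $s$. A uniformly random map has $|\phi(R)|\le3w/4$ with probability at most $2^w(3/4)^s\le0.82^s$. So it fails for a given pair $R,R'$ with probability at most $2\cdot0.82^s\le0.9^s$. Take $k=\lfloor20\ln(2m)\rfloor$ independent maps. The probability that all of them fail for some pair is at most $(m^2\,0.9^k)^s<1$.
\end{proof}

Fix an integer $r\ge1$, and put $s_t=\lceil m^{1-t/r}\rceil$ and $h=\lceil64m^{1/r}\rceil$. A map $\phi$ sorts both the rows and the columns into \textbf{buckets}, according to its value on their index. Initially all rows and columns are alive. Round $t=1,\dots,r$ consists of the following games, played simultaneously in every bucket of every $\phi\in\Phi_{s_t}$:
\begin{itemize}
\item the first $h$ living rows of the bucket play all columns of the bucket;
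\item the first $h$ living columns of the bucket play all rows of the bucket.
\end{itemize}
If there are fewer than $h$, all of them play. Whoever has lost a game is dead from the end of that round on.

\begin{lem}\label{lem:rounds}
Suppose that a champion exists. It is a row if and only if some row is alive after round $r$.
\end{lem}
\begin{proof}
We show by induction that after round $t\ge1$ one of the sides has fewer than $s_t$ living members. At the start of the round one side has at most $s_{t-1}$, also for $t=1$ because $s_0=m$. By symmetry let these be the rows. Let $R$ and $R'$ be the rows and columns alive after the round, and suppose that both sets have size at least $s_t$. Take $\phi$ from Lemma~\ref{lem:hash}, with $w=\lceil s_t/16\rceil$. Since $s_{t-1}\le2m^{1/r}s_t$, the number of buckets that start with more than $h$ living rows is at most $s_{t-1}/h\le w/2$. Hence one of the other buckets meets both $R$ and $R'$. In it a member of $R$ played a member of $R'$ and one of them died, a contradiction.

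As $s_r=1$, one side is entirely dead at the end. The champion never dies, so it belongs to the other side.
\end{proof}

We can now prove the main theorem. The point is that the games of the $e$-th living row of a bucket are evaluated by the same nodes, whichever row this happens to be.

\begin{thm}\label{thm:main}
Let $f$ be admissible and let $r\ge1$ be an integer. Every pair of type $(L_1,L_2)$ in $\R^n$ is separated by a network with $12r$ hidden layers and
\[
O\bigl(r\,m^{1/r}\log(2m)\,(G+L_2)\bigr)
\]
nodes in total. The implied constant is absolute.
\end{thm}
\begin{proof}
The linear parts of the $\ell_{ij}$ span a space of dimension at most $d$. So there are an affine map $x\mapsto\hat x\in\R^{d+1}$ with last coordinate $1$ and vectors $v_{ij}$ such that $\ell_{ij}(x)=v_{ij}\cdot\hat x$.

\textbf{The games.} Partition $[L_1]$ into non-empty groups $I_1,\dots,I_m$ of size at most $a=\lceil L_1/m\rceil$, and $[L_2]$ into non-empty groups $J_1,\dots,J_m$ of size at most $b=\lceil L_2/m\rceil$. List $I_p$ as $i(p,1),\dots,i(p,a)$ and $J_q$ as $j(q,1),\dots,j(q,b)$, with repetitions if needed. Given $x\in X$, row $p$ beats column $q$ if
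\begin{equation}\label{eq:game}
\text{some } i\in I_p\text{ has }\ell_{ij}(x)<0\text{ for all }j\in J_q,
\end{equation}
and otherwise column $q$ beats row $p$. By \eqref{eq:sep}, if $x\in X_1^i$ then the row whose group contains $i$ is a champion. If $x\in X_2^j$ then the column whose group contains $j$ is a champion. Let $\lambda_p,\mu_q\in\{0,1\}$ indicate whether row $p$ and column $q$ are alive. By Lemma~\ref{lem:rounds}, the value of $\frac12-\sum_p\lambda_p$ after round $r$ separates the pair.

\textbf{One round.} We update $(\hat x,\lambda,\mu)$ with six layers of switches. Initially this vector is an affine function of $x$. Fix $\phi\in\Phi_{s_t}$ and $e\in[h]$, and write $p\sim q$ if $\phi(p)=\phi(q)$. The following five layers play the games of the $e$-th living row of every bucket.
\begin{enumerate}
\item Let $N_p=\sum_{p'<p,\;p'\sim p}\lambda_{p'}$. The number
\[
c_p=\ind{N_p<e-\tfrac12}-\ind{N_p+\lambda_p<e-\tfrac12}
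\]
is $1$ if $p$ is the $e$-th living row of its bucket, and $0$ otherwise. Compute all vectors $c_p\hat x$, using $2m(d+1)$ switches. Their last coordinates give $c_p$ and hence $o_q=\sum_{p\sim q}c_p\in\{0,1\}$, which tells whether column $q$ has an opponent.
\item For $q\in[m]$, $\alpha\in[a]$ and $\beta\in[b]$, compute $u_{q\alpha\beta}=\ind{z_{q\alpha\beta}<0}$, where
\[
z_{q\alpha\beta}=1-o_q+\sum_{p\sim q}v_{i(p,\alpha),j(q,\beta)}\cdot(c_p\hat x).
\]
This is an affine function of the first layer. It equals $\ell_{i(p,\alpha),j(q,\beta)}(x)\ne0$ if $q$ has the opponent $p$, and it equals $1$ if $q$ has none.
\item Compute $u_{q\alpha}=\ind{\sum_\beta u_{q\alpha\beta}>b-\frac12}$.
\item Compute $u_q=\ind{\sum_\alpha u_{q\alpha}>\frac12}$. By \eqref{eq:game}, this flag is $1$ exactly when column $q$ has an opponent and loses.
\item Compute $c_p\cdot\ind{\sum_{q\sim p}(1-u_q)>\frac12}$. This flag is $1$ exactly when row $p$ is selected and loses one of its games.
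\end{enumerate}
The $e$-th living columns are treated in parallel. Step 1, applied to $\mu$, gives vectors $c'_q\hat x$ and numbers $o'_p=\sum_{q\sim p}c'_q$. Steps 2--4, with $p$ fixed and the sum in step 2 taken over $q\sim p$, give a bit $u'_p$ that is $1$ exactly when row $p$ has an opponent and wins. The loss flags are now $o'_p-u'_p$ for row $p$ and $c'_q\cdot\ind{\sum_{p\sim q}u'_p>\frac12}$ for column $q$.

We do all this in parallel for all $\phi$ and $e$, carrying forward the values needed later. The sixth layer replaces $\lambda_p$ by $\lambda_p\cdot\ind{F_p<\frac12}$, where $F_p$ is the sum of all loss flags of row $p$. It updates $\mu_q$ in the same way. Outside step 2, every test compares an integer with a half-integer, so we have built a switch circuit on $X$.

\textbf{Counting.} Including the carried values, a pair $(\phi,e)$ costs $O(md+mab)$ switches. Since $mab\le4L_1L_2/m$, this is $O(G+L_2)$ by \eqref{eq:m}. Each of the $r$ rounds has $O(m^{1/r}\log(2m))$ such pairs. Lemma~\ref{lem:switch} completes the proof.
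\end{proof}

\section{Corollaries and two further constructions}\label{sec:cor}

Two choices of the number of rounds are of particular interest.

\begin{cor}\label{cor:log}
Let $f$ be admissible. Every pair of type $(L_1,L_2)$ in $\R^n$ is separated by a network with $O(\log(2m))$ hidden layers and $O\bigl((G+L_2)\log^2(2m)\bigr)$ nodes. It is also separated by a network with $24$ hidden layers and $O\bigl(L_1L_2\log(2m)/\sqrt m\bigr)$ nodes.
\end{cor}
\begin{proof}
Take $r=\lceil\ln(2m)\rceil$, for which $m^{1/r}<3$. For the second claim take $r=2$ and use \eqref{eq:m}.
\end{proof}

Thus a fixed depth gives $o(L_1L_2)$ nodes whenever $L_1\to\infty$ and $n=o(L_1L_2)$. By Theorem~\ref{thm:lower} below, the condition on $n$ is necessary.

When the parts of $X_1$ can be compared with each other, a single pass through them is enough. We implement it with geometrically growing weights, the usual way to write a decision list as a threshold function.

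\begin{thm}\label{thm:skip}
Let $f$ be admissible, and suppose that the hulls $C(X_1^1),\dots,C(X_1^{L_1})$ in the decomposition are pairwise disjoint. Then a network with skip connections and $O(G+L_2)$ nodes separates the pair.
\end{thm}
\begin{proof}
For $i\ne i'$ choose an affine function $g_{ii'}$ that is negative on $X_1^i$, positive on $X_1^{i'}$ and non-zero on $X$. All $g_{ii'}$ and $\ell_{ij}$ are linear functions of a vector $\hat x\in\R^{2d+1}$ that depends affinely on $x$. Keep the groups $I_p$ of the previous proof.

Define bits $c_1,\dots,c_m$ as follows. Put $c_1=1$. For $q>1$, let $p<q$ be the last index with $c_p=1$. Put $c_q=0$ if some $i\in I_p$ has $g_{ii'}(x)<0$ for all $i'\in I_q$, and $c_q=1$ otherwise. Let $p^*$ be the last index of all with $c_{p^*}=1$. If $x\in X_1^i$ and $i\in I_p$, then $c_p=1$ and all later bits vanish, so $p^*=p$. Together with \eqref{eq:sep} this shows, for $x\in X$, that
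\begin{equation}\label{eq:final}
x\in X_1\iff\text{some }i\in I_{p^*}\text{ has }\ell_{ij}(x)<0\text{ for all }j\in[L_2].
\end{equation}

Choose $M$ such that $M-1$ exceeds the ratio of the largest to the smallest absolute value taken on $X$ by the $g_{ii'}$ and $\ell_{ij}$. For $\alpha,\beta\in[a]$, the sum
\[
\sum_{p<q}M^p\,c_p\,g_{i(p,\alpha),i(q,\beta)}(x)
\]
is then non-zero and has the sign of its last non-zero term. It is a linear function of the vectors $c_p\hat x$ with $p<q$. So $a^2$ sign tests, $a$ conjunctions and $2d+1$ further switches produce $c_q\hat x$. Likewise, $\sum_{p\le m}M^pc_p\ell_{i(p,\alpha),j}(x)$ has the sign of $\ell_{i(p^*,\alpha),j}(x)$, so $aL_2+a$ switches and the output node decide \eqref{eq:final}. The total is $O(md+ma^2+aL_2)=O(md+L_1L_2/m)$. Apply \eqref{eq:m} and Lemma~\ref{lem:switch}.
\end{proof}

For rectifiers in fixed dimension, the saving starts at three hidden layers. Here we use the partition theorem of \citet{matousek}. Let $D\ge2$ and $2\le s<N$. The theorem splits any $N$ points of $\R^D$ into classes of size between $s$ and $2s$, each enclosed in a simplex, such that every hyperplane crosses $O_D((N/s)^{1-1/D})$ of the simplices. Intersecting the closed simplices with a large cube and taking vertices gives the form we need. Each class lies in the convex hull of a set $V_g$ of $O_D(1)$ points, and every hyperplane has points of $V_g$ strictly on both sides for only $O_D((N/s)^{1-1/D})$ indices $g$.

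\begin{thm}\label{thm:three}
Let $f$ be a rectifier. Every pair of type $(L_1,L_2)$ in $\R^n$ is separated by a network with three hidden layers and $O_n\bigl(L_1L_2^{1-1/(n+2)}\log(2L_2)\bigr)$ nodes.
\end{thm}
\begin{proof}
As in Lemma~\ref{lem:switch} we may assume that $f$ is the ReLU. Repeating parts if necessary, we may also assume $L_2\ge3$. For each $i$ we build, with two hidden layers, a function $U_i$ that vanishes on $X_1^i$ and is positive on $X_2$. Then $\frac12-\sum_i(1-KU_i)_+$ separates the pair for large $K$.

Fix $i$ and regard $\ell_{i1},\dots,\ell_{iL_2}$ as points in the space of affine functions, which has dimension $D=n+1$. Apply the partition theorem with $s=\lceil L_2^{1/(n+2)}\rceil$. List class $g$ as $\ell^{g}_1,\dots,\ell^g_{2s}$, with repetitions, and put
\[
c_g(x)=\sum_{v\in V_g}\ind{v(x)>0},\qquad A(x)=\{g: c_g(x)>0\}.
\]
If $x\in X_1^i$, then every $V_g$ contains a $v$ with $v(x)<0$. For $g\in A(x)$, the set $V_g$ then has points on both sides of the hyperplane $\{v:v(x)=0\}$. Hence $\sum_gc_g\le\kappa$ on $X_1^i$, for a positive integer $\kappa=O_n((L_2/s)^{1-1/D})$.

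The set $A(x)$ is determined by the signs of $O_n(L_2)$ affine functions on $\R^n$, so it takes $O_n(L_2^n)$ values. Let $B$ contain each index independently with probability $1/(\kappa+1)$. If $g\in A$ and $|A|\le\kappa$, then $B\cap A=\{g\}$ with probability at least $1/(3\kappa+3)$. By a union bound there is a family $\mathcal B$ of $O_n(\kappa\log L_2)$ sets that contains such a $B$ whenever $g\in A(x)$ and $|A(x)|\le\kappa$. Define
\[
U_i=\Bigl(\sum_gc_g-\kappa\Bigr)_++\sum_{B\in\mathcal B}\sum_{\beta=1}^{2s}\Bigl(\sum_{g\in B}c_g\,\ell^g_\beta\Bigr)_+ .
\]
All terms vanish on $X_1^i$. Let $x\in X_2^j$ and suppose that the first term vanishes, so that $|A(x)|\le\kappa$. Write $\ell_{ij}=\ell^g_\beta$. This function is positive at $x$ and lies in $C(V_g)$, so $g\in A(x)$. For a set $B\in\mathcal B$ with $B\cap A(x)=\{g\}$, the term $(B,\beta)$ is positive.

For affine $v$ and $y$, small $\eta>0$ and then large $K'$, we have on $X$
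\[
y\cdot\ind{v>0}=\bigl(K'(v-\eta)+y\bigr)_+-\bigl(K'(v-\eta)\bigr)_+ .
\]
So a first layer of $O_n(L_2/s)$ nodes supplies all vectors $c_g(x)(x,1)$. Each term of $U_i$ is then one node of the second layer, and there are $O_n(s\kappa\log L_2)$ terms. Both $L_2/s$ and $s\kappa$ are $O_n(L_2^{1-1/(n+2)})$.
\end{proof}

\section{Optimality of the bounds}\label{sec:lower}

We first show that a number of nodes of order $G$ is needed at any depth. Call $f$ \textbf{tame} if it is definable in an o-minimal expansion of the real field. By \citet{wilkie}, this covers every function defined by finitely many cases from arithmetic operations, $\exp$ and $\log$. Rectifiers, the sigmoid, the hyperbolic tangent, softplus, ELU and SiLU are examples. In such a structure, a definable family of sets with $W$ real parameters cuts out $O(k^W)$ subsets of any $k$-point set, with a constant that depends only on the family \citep[Theorem~1.1]{adhms}. The saddle-shaped grid in the next proof is modelled on the polyhedron of \citet{chazelle}.

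\begin{thm}\label{thm:lower}
Let $f$ be tame and $n\ge3$. Suppose that $N$ nodes, with any depth and with skip connections, suffice for every pair of type $(L_1,L_2)$ in $\R^n$ whose $L_1+L_2$ hulls are pairwise disjoint. Then $(N+1)(N+1+n)\ge nL_1L_2$. In particular, $N\ge G/2-1$.
\end{thm}
\begin{proof}
Put $p_{ij}=(i,j,i^2-j^2,0,\dots,0)$ and $h_{ij}(x)=x_3-2ix_1+2jx_2+i^2-j^2$. Then
\[
h_{ij}(p_{i'j'})=(i'-i)^2-(j'-j)^2 .
\]
Take open balls $B_{ij}$ around the $p_{ij}$, of radius below $\frac12$, so small that $h_{ij}<-\frac12$ on $B_{ij'}$ for $j'\ne j$ and $h_{ij}>\frac12$ on $B_{i'j}$ for $i'\ne i$. In $B_{ij}\cap\{h_{ij}=0\}$ choose affinely independent points $p_{ij1},\dots,p_{ijn}$. Given numbers $\theta_{ijk}\in(0,\epsilon)$, there is a unique affine function $g_{ij}$ that does not depend on $x_3$ and satisfies $g_{ij}(p_{ijk})=\theta_{ijk}$ for all $k$. Fix $\epsilon$ so small that always $|g_{ij}|<\frac12$ on all the balls, and that the segment $p_{ijk}+[0,\epsilon]e_3$ lies in $B_{ij}$. These segments are pairwise disjoint.

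Let $S_T$ consist of $T+1$ equally spaced points on each segment, endpoints included. Choose each $\theta_{ijk}$ so that $p_{ijk}+\theta_{ijk}e_3$ lies in one of the $T$ gaps. Assign the point $p_{ijk}+te_3\in S_T$ to $X_1^i$ if $t<\theta_{ijk}$, and to $X_2^j$ otherwise. The function $\ell_{ij}=h_{ij}-g_{ij}$ equals $t-\theta_{ijk}$ at this point. It has the sign of $h_{ij}$ on the other balls $B_{ij'}$ and $B_{i'j}$, so \eqref{eq:sep} holds. Moreover, $X_1^i$ lies in the slab $|x_1-i|<\frac12$ and $X_2^j$ lies in the slab $|x_2-j|<\frac12$. Thus all hulls are pairwise disjoint. We obtain $T^{nL_1L_2}$ different labelings of the $(T+1)nL_1L_2$ points of $S_T$.

Every network with at most $N$ nodes is an instance of one architecture, in which $N$ ordered nodes and the output each read the input and all earlier nodes. It has $W=\sum_{k=1}^{N+1}(n+k)\le(N+1)(N+1+n)$ parameters, and the sets on which its output is negative form a definable family. So it produces $O(T^W)$ labelings of $S_T$, with a constant independent of $T$. Letting $T\to\infty$ gives $W\ge nL_1L_2$.

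If $N+1\le n$, it follows that $N+1\ge L_1L_2/2$. Otherwise $N+1\ge\sqrt{nL_1L_2/2}$. Both numbers are at least $G/2$.
\end{proof}

If $L_2\le nL_1$, then $L_2\le G$. In this range, for $n\ge3$ and tame admissible $f$, Corollary~\ref{cor:log} is therefore optimal up to a factor $O(\log^2(2m))$ and Theorem~\ref{thm:skip} is optimal up to a constant. The same data explain why we asked for a non-zero derivative.

\begin{cor}\label{cor:step}
Let $f(t)=\ind{t>0}$ and $n\ge3$. For some pair of type $(L_1,L_2)$ in $\R^n$, every separating network, of any depth, has at least $L_1L_2$ nodes in its first hidden layer.
\end{cor}
\begin{proof}
Half-spaces cut out $O(T^n)$ subsets of $S_T$, where constants may depend on everything but $T$. A first layer of at most $N$ nodes therefore induces one of $O(T^{nN})$ maps on $S_T$. Each of these changes its value across at most $N$ gaps of a segment, and the gap chosen by $\theta_{ijk}$ must be among them. So only $O(T^{nN})$ of the $T^{nL_1L_2}$ labelings can be produced. Take $N=L_1L_2-1$ and $T$ large.
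\end{proof}

It remains to show that Theorem~\ref{thm:old} cannot be improved asymptotically without a third hidden layer, even in fixed dimension. \citet[Example~2.2]{liu} showed that one hidden ReLU layer cannot separate eight unbounded orthant-shaped cells labeled by parity. We need a version for finite sets.

\begin{lem}\label{lem:parity}
For every $M$ there is a finite set $Y\subset(\R\setminus\{0\})^3$ such that no rectifier network $F$ with one hidden layer of at most $M$ nodes satisfies $y_1y_2y_3F(y)>0$ for all $y\in Y$.
\end{lem}
\begin{proof}
Let $Y$ consist of the points $y(s,\tau)=(s_1\tau,s_2\tau^2,s_3\tau^3)$ with $s\in\{-1,1\}^3$ and $\tau\in\{10^{-1},\dots,10^{-(6M+1)}\}$. Consider a node with input $w_0+w_1y_1+w_2y_2+w_3y_3$. Call $\tau$ bad for this node if two of the four numbers $|w_k|\tau^k$ are non-zero and have a ratio in $[\frac13,3]$. Each of the six pairs makes at most one $\tau$ bad, so some $\tau$ is bad for no node.

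Fix this $\tau$. At each node either all four numbers vanish, or the largest exceeds the sum of the others. In the second case the sign of the input at $y(s,\tau)$ is constant or equal to $\pm s_k$ for a fixed $k$. The node multiplies its input by a slope that is an affine function of this sign. Hence $F(y(s,\tau))$ is a polynomial of degree at most two in $s$, and $\sum_s s_1s_2s_3F(y(s,\tau))=0$. The eight terms cannot all be positive.
\end{proof}

We now hide many copies of $Y$ in one data set. The strategy of using extremal graph theory to find a region where the first layer is affine comes from the lower bounds for the maximum function of \citet{srv} and \citet{safran}. In their setting the dimension grows with the size of the problem.

\begin{thm}\label{thm:two}
Let $f$ be a rectifier, $n\ge50$, $4\le L_1\le L_2$ and $M\ge1$. There is a pair of type $(L_1,L_2)$ in $\R^n$ such that every separating network with two hidden layers and at most $M$ nodes in the second has at least
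\[
L_1L_2-3^{1/4}L_1L_2^{3/4}-3L_2
\]
nodes in the first.
\end{thm}
\begin{proof}
It suffices to treat $n=50$. Identify $\R^{50}$ with the triples $(u,v,w)$ of real polynomials of degrees at most $8$, $8$ and $31$. Choose distinct real numbers $t_{ij}$ and put
\[
\ell_{ij}(u,v,w)=u(i)-v(j)+w(t_{ij}).
\]
By interpolation in $w$, any $32$ or fewer of these linear forms are independent.

\textbf{The data.} A \emph{box} is a set $Q=A\times B\subseteq[L_1]\times[L_2]$ with $|A|=|B|=4$. Let $F_Q$ be the common kernel of the $\ell_{ij}$ with $(i,j)\in Q$. It has dimension $34$. Let $O_Q$ be the open set on which $\ell_{ij}<0$ for $i\in A$, $j\notin B$, and $\ell_{ij}>0$ for $i\notin A$, $j\in B$. The triple
\[
\Bigl(\prod_{i\in A}(t-i)^2,\ \prod_{j\in B}(t-j)^2,\ 0\Bigr)
\]
lies in $F_Q\cap O_Q$. We can therefore choose a set $P_Q\subset F_Q\cap O_Q$ of $34L_1L_2+1$ points, any $35$ of which affinely span $F_Q$. Surround all these points by balls of one radius, so small that:
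\begin{enumerate}
\item[(a)] the balls around the points of $P_Q$ lie in $O_Q$;
\item[(b)] the centers of all the balls met by any one hyperplane lie in a common hyperplane.
\end{enumerate}
Condition (b) can be met because there are finitely many centers, and $51$ affinely independent points remain so under small perturbations.

For each box $Q=A\times B$, enumerate the four vectors in $\{-1,1\}^3$ with product $-1$ as $\sigma_i$, $i\in A$, and the other four as $\sigma'_j$, $j\in B$. By independence there is a linear map $E_Q:\R^3\to\R^{50}$ with
\[
\ell_{ij}(E_Qy)=(\sigma'_j-\sigma_i)\cdot y\qquad\text{for all }(i,j)\in Q .
\]
The right side is negative if $y$ has sign vector $\sigma_i$, and positive if $y$ has sign vector $\sigma'_j$. Take $Y$ from Lemma~\ref{lem:parity}, and $\theta>0$ so small that $p+\theta E_QY$ lies in the ball around $p$ for all $p\in P_Q$. Assign the point $p+\theta E_Qy$ to $X_1^i$ if $y$ has sign vector $\sigma_i$, and to $X_2^j$ if it has sign vector $\sigma'_j$. Together with (a), the last display gives \eqref{eq:sep}. So the pair has type $(L_1,L_2)$.

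\textbf{The network.} Consider a separating network with $N$ nodes in the first layer and at most $M$ in the second. We may assume $N\le L_1L_2$. Each non-constant node of the first layer is affine on either side of a hyperplane. Say that this hyperplane \emph{blocks} $Q$ if it meets the balls around at least $35$ points of $P_Q$. Every box is blocked by some hyperplane. Otherwise the ball around some $p\in P_Q$ would avoid all of them, and the first layer would be affine on it. The output at $p+\theta E_Qy$, as a function of $y\in Y$, would then contradict Lemma~\ref{lem:parity}.

Suppose that a hyperplane $H$ blocks at least one box. By (b), a single hyperplane contains $F_Q$ for all boxes $Q$ blocked by $H$. It passes through the origin, so it is the kernel of a linear form $\psi\ne0$. For each such $Q$, the form $\psi$ is a combination of the $\ell_{ij}$ with $(i,j)\in Q$. Two of these expansions involve at most $32$ forms, so they coincide. Mark one pair $(i,j)$ with a non-zero coefficient. It belongs to every box blocked by $H$.

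We have marked at most $N$ pairs, and the unmarked pairs contain no box. We finish with the count of \citet{kst}. If $n_j$ is the number of unmarked pairs with second entry $j$, then $\sum_j\binom{n_j}{4}\le3\binom{L_1}{4}$. Hence $\sum_j(n_j-3)_+^4\le3L_1^4$, and H\"older's inequality gives
\[
L_1L_2-N\le\sum_jn_j\le3L_2+3^{1/4}L_1L_2^{3/4}.\qedhere
\]
\end{proof}

Take $M=L_1L_2$ and compare with Theorem~\ref{thm:old}. For every $n\ge50$, the worst-case number of nodes of a ReLU network with two hidden layers is $(1+o(1))L_1L_2$ as $L_1\to\infty$.

\section{Conclusion}\label{sec:disc}

The product $L_1L_2$ in the bound of \citet{an} and \citet{troost} is asymptotically exact for two hidden ReLU layers. With more layers, the worst-case number of nodes is $\min(L_1L_2,\sqrt{nL_1L_2})$ up to a squared logarithm. This holds for $n\ge3$, for $L_1\le L_2\le nL_1$ and for every tame admissible activation function.

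Our results concern the existence of networks and their number of nodes. The weights depend on the data and may be very large, and we make no claim about training or generalization. The proof of Theorem~\ref{thm:lower} also shows that an architecture still needs $nL_1L_2$ parameters to handle all pairs of a given type.

Three questions remain open. We do not know whether the logarithms in Corollary~\ref{cor:log} can be removed without the assumptions of Theorem~\ref{thm:skip}. The upper and lower bounds do not match when $L_2$ is much larger than $nL_1$. Finally, the best exponent at a fixed depth of three or more hidden layers is not determined.

\end{document}
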